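\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator*{\med}{med}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\hn}[1]{[\![#1]\!]}

\title{Near-Optimal Total Error Bounds without Convexity for the\\
Quasi-Monte Carlo-Based Deep Ritz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

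\begin{abstract}
Quasi-Monte Carlo (QMC) points can replace random points in the Deep Ritz Method (DRM). For the Poisson and static Schr\"odinger equations on $[0,1]^d$ with Neumann conditions and $C^d$ data, Fu and Wang bounded the squared $H^1$ error by an approximation error plus $O(n^{-1}(\log n)^d)$, where $n$ is the mini-batch size. They assumed a strongly convex loss. We bound the whole error, with no convexity assumption and with weaker smoothness, in terms of the number $N$ of points used in the entire training run. All weights of a swish network of polynomial width are trained for $O(\log N)$ steps from a designed initialization that does not depend on the data. Up to logarithmic factors, their algorithm then attains $N^{-(2d+2)/(2d+1)}$, and scrambling the points gives $N^{-(6d+6)/(5d+2)}$. A coordinatewise median of gradients from random lattice rules gives $N^{-2-2/d}$, and no algorithm using $N$ values of the right-hand side has a better exponent. For smoother solutions we obtain the optimal exponent $2r+2/d$, and in weighted spaces we obtain bounds independent of the dimension.
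\end{abstract}

\section{Introduction}

Neural networks are widely used as trial functions for partial differential equations (PDEs) in many variables. The Deep Ritz Method (DRM) of E and Yu~\cite{EYu} trains a network by gradient descent on the energy of the equation. The energy is an integral, and each step replaces it by an average over a mini-batch of $n$ points. This paper asks how accurate the trained network can be when these are quasi-Monte Carlo (QMC) points.

Fu and Wang~\cite{FW} studied this algorithm, called DRM-QMC, for two Neumann problems on $[0,1]^d$ with data in $C^d$. For a fixed class $\mathcal F$ of swish networks they bounded both the generalization error and the training error by $O(n^{-1}(\log n)^d)$. For the iterates $u^{(t)}$ and the solution $u^*$ this yields
\begin{equation}\label{eq:FW}
\limsup_{t\to\infty}\|u^{(t)}-u^*\|_{H^1}^2\le C\inf_{v\in\mathcal F}\|v-u^*\|_{H^1}^2+C_{\mathcal F}\,n^{-1}(\log n)^d .
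\end{equation}
Their proof assumes that the loss is strongly convex in the weights, and they leave the nonconvex case open. In fact the assumption fails for every network with a hidden layer (Remark~\ref{rem:convex}). Moreover, the first term of \eqref{eq:FW} decreases only when $\mathcal F$ grows, and then $C_{\mathcal F}$ grows too. So \eqref{eq:FW} gives no rate of convergence to $u^*$.

Better bounds are known for single parts of the error. Chen, Du, Li and Lyu~\cite{Chen} obtain a training error $O(n^{-2}(\log n)^{2d})$ under strong convexity and moment assumptions. Related results for QMC gradients are in~\cite{BWM,LMD}, where convergence to the minimum rests on strong convexity or a Polyak--{\L}ojasiewicz inequality. QMC generalization bounds for other losses are proved in~\cite{Longo,XFW}. For DRM with Monte Carlo (MC) points, the bounds in~\cite{LLW,LCLYB,XLH} include the approximation error but concern exact minimizers. For example, Xu, Li and Huang~\cite{XLH} obtain the squared error $n^{-(2s-2)/(d+2s-2)}$, up to logarithms, when $u^*\in W^{s,\infty}$. Jiao et al.~\cite{Jiao} also control the training error. None of these MC exponents exceeds $1$. We know of no earlier bound on the whole error of DRM with a larger exponent.

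Let $d\ge2$, and let $N$ count all points used during training. Assuming only mixed derivatives of first order in each variable, we prove the following for a suitably initialized swish network of any depth $L\ge3$ (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\begin{enumerate}
\item[(i)] The algorithm of~\cite{FW} has total squared error $O\big((N^{-1}(\log N)^d)^{(2d+2)/(2d+1)}\big)$. With scrambled Sobol' points the exponent rises to $(6d+6)/(5d+2)$. There is no convexity assumption and no separate approximation term.
\item[(ii)] If each step uses the coordinatewise median of $O(\log N)$ lattice gradients, the total squared error is $O\big((N^{-1}(\log N)^{d+3})^{2+2/d}\big)$. When $\Delta u^*$ has mixed smoothness $r\ge1$ in the cosine scale, the exponent is $2r+2/d$.
\item[(iii)] The exponents in (ii) are optimal among all adaptive randomized algorithms that evaluate the right-hand side at $N$ points, even for $C^d$ data.
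\end{enumerate}
We also give a bound independent of $d$ in weighted spaces (Corollary~\ref{cor:weighted}). For an arbitrary fixed network, scrambling lowers the generalization error to $O(n^{-3/2}(\log n)^{(d-1)/2})$ (Proposition~\ref{prop:fixed}).

The main difficulty is that the sampled Ritz gradient is noisy even at the exact solution, as stressed by Taylor and Pardo~\cite{TP}. This noise grows with the frequency of the test function. We use the fact that, for any one cosine test function, most lattices integrate the low-frequency part of the gradient exactly. The good lattices differ from one test function to another, and the coordinatewise median exploits them without having to identify them.

Several ingredients come from earlier work. Medians of lattice rules were introduced by Goda and L'Ecuyer~\cite{GL}. The closest work to (ii) is that of Pan, Kritzer and Goda~\cite{PKG}, who take such a median for each Fourier coefficient and obtain the squared $L^2$ approximation error $N^{-2r+\epsilon}$. A random prime number of points is an idea of Bakhvalov, developed in~\cite{KKNU}. The link between tent-transformed lattices and cosine series is from~\cite{DNP}. The gain from randomization in negative norms, which explains the term $2/d$, is known for isotropic Sobolev spaces~\cite{Heinrich}. Repeated correction with fresh samples appears in~\cite{Krieg}. We control the hidden weights by a lazy training argument in the sense of~\cite{COB}.

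Section~\ref{sec2} describes the problems and the algorithm. Section~\ref{sec3} proves the upper and lower bounds. Section~\ref{sec4} discusses the limits of the results.

\section{QMC methods in DRM}\label{sec2}

\subsection{The equations and their variational form}

Let $\Omega=[0,1]^d$ with $d\ge2$, and $I(y)=\int_\Omega y\,\mathrm dx$. We write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the norms of $L^2(\Omega)$ and $H^1(\Omega)$, and $|\cdot|$ for the Euclidean norm. Both problems of~\cite{FW} have the form
\[
-\Delta u+Vu=g\quad\text{in }\Omega,\qquad \partial u/\partial\boldsymbol n=0\quad\text{on }\partial\Omega .
\]
For the Poisson equation, $V=0$ and $I(g)=I(u^*)=0$. We then set $\chi=1$, $\mu=1/2$ and $\nu=1$. For the static Schr\"odinger equation, $0<V_{\min}\le V\le V_{\max}$. We then set $\chi=0$, $\mu=\min\{1,V_{\min}\}$ and $\nu=\max\{1,V_{\max}\}$.

Let $Q$ be either $I$ or the average over a finite list of points. Define
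\begin{gather*}
a_Q(v,\psi)=Q(\nabla v\cdot\nabla\psi+Vv\psi)+\chi\,Q(v)Q(\psi),\\
\cL_Q(v)=\tfrac12a_Q(v,v)-Q(gv),\qquad \ell_Q(v;\psi)=a_Q(v,\psi)-Q(g\psi).
\end{gather*}
Then $\cL_I$ and $\cL_Q$ are the loss and the empirical loss of~\cite{FW,LLW}, and $\ell_Q(v;\cdot)$ is the derivative of $\cL_Q$ at $v$. The weak formulation and the Poincar\'e inequality give
\begin{equation}\label{eq:coercive}
\ell_I(v;\psi)=a_I(v-u^*,\psi),\qquad \mu\|v\|_1^2\le a_I(v,v)\le\nu\|v\|_1^2 .
\end{equation}
In particular, $\cL_I(v)-\cL_I(u^*)$ is comparable to $\|v-u^*\|_1^2$.

Throughout, $V$ is Lipschitz, $g\in H^1(\Omega)$ is continuous, and $G$ is a number with
\begin{equation}\label{eq:G}
\max\big\{\mu^{-1},\ \nu,\ \|\,|\nabla V|\,\|_\infty,\ \|g\|_\infty,\ \|g\|_1\big\}\le G .
\end{equation}
Thus $\|u^*\|_1\le G^2$. For $\fu\subseteq\{1,\dots,d\}$ let $\partial^{\fu}=\prod_{i\in\fu}\partial_i$. The main theorem uses the next condition, which is weaker than the condition $V,g\in C^d(\Omega)$ of~\cite{FW}.

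\begin{assumption}\label{as}
For every $\fu\subseteq\{1,\dots,d\}$, $\partial^{\fu}V\in L^\infty(\Omega)$ and $\partial^{\fu}g\in L^2(\Omega)$.
\end{assumption}

In statements made under Assumption~\ref{as}, constants may depend on $d$, $G$ and the norms of these derivatives.

For $k\in\mathbb N_0^d$, let $|k|_0$ be the number of nonzero entries. Let $[k]\subset\mathbb Z^d$ be the set of the $2^{|k|_0}$ vectors obtained from $k$ by sign changes. Put
\begin{equation}\label{eq:ek}
e_k(x)=2^{|k|_0/2}\prod_{i=1}^d\cos(\pi k_ix_i)=2^{-|k|_0/2}\sum_{h\in[k]}\cos(\pi h\cdot x),
\end{equation}
\[
\lambda_k=1+\pi^2|k|^2,\qquad \phi_k=\lambda_k^{-1/2}e_k,\qquad \rho_k=\prod_{i=1}^d(1+\pi^2k_i^2)^{1/2}\le\lambda_k^{d/2}.
\]
The $e_k$ form an orthonormal basis of $L^2(\Omega)$, and the $\phi_k$ form one of $H^1(\Omega)$. With $\hat y_k=I(ye_k)$, we measure mixed smoothness $r$ by
\[
\|y\|_{(r)}^2=\sum_k\rho_k^{2r}\hat y_k^2 .
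\]
For $r=1$ we have $\|y\|_{(1)}^2=\sum_{\fu}\|\partial^{\fu}y\|_0^2$. This is the norm of the mixed Sobolev space $H^1_{\rm mix}$, with no boundary condition; see~\cite{DNP}. We use the standard facts that $H^1_{\rm mix}$ embeds in $C(\Omega)$, that $\|yz\|_{(1)}\le C_d\|y\|_{(1)}\|z\|_{(1)}$, and that the Hardy--Krause variation of $y$ is at most $C_d\|y\|_{(1)}$.

Write $F=\Delta u^*=Vu^*-g$. Testing the equation with $e_k$ shows that
\begin{equation}\label{eq:F}
\hat F_k=-(\lambda_k-1)\hat u^*_k .
\end{equation}

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{as}, $\|F\|_{(1)}\le C$.
\end{lemma}

\begin{proof}
For the Poisson equation $F=-g$. For the Schr\"odinger equation, let $w$ be the Galerkin solution in the span of finitely many $e_k$. Test with $(-1)^{|\fu|}\partial^{\fu}\partial^{\fu}w$, which lies in the same span, and integrate by parts in the variables of $\fu$. Every boundary term contains a sine factor that vanishes. Hence
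\[
\|\nabla\partial^{\fu}w\|_0^2+I\big(\partial^{\fu}(Vw)\,\partial^{\fu}w\big)=I(\partial^{\fu}g\,\partial^{\fu}w).
\]
The Leibniz rule and \eqref{eq:coercive} give
\[
\mu\|\partial^{\fu}w\|_1\le\|\partial^{\fu}g\|_0+\sum_{\fv\subsetneq\fu}\|\partial^{\fu\setminus\fv}V\|_\infty\|\partial^{\fv}w\|_0 .
\]
By induction on $|\fu|$, $\|w\|_{(1)}\le C$ uniformly over the Galerkin spaces. As these spaces increase, $w\to u^*$ in $H^1$, so $\|u^*\|_{(1)}\le C$ by Fatou's lemma. The product inequality now bounds $Vu^*-g$.
\end{proof}

\subsection{Networks and the error criterion}

We use the networks of~\cite{FW}. A network $v(\cdot;\theta)$ of depth $L$ composes $L$ affine maps, with the swish function $\sigma(s)=s/(1+e^{-s})$ applied between consecutive maps. The vector $\theta\in\mathbb R^D$ lists all matrix entries and biases, which we call weights. Fixing the architecture and a cube $\Theta=\{\|\theta\|_\infty\le B_\Theta\}$ gives a class $\mathcal F$.

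The total error of a possibly random output $U$ is measured by
\[
\cE(U)=\E\min\{1,\|U-u^*\|_1^2\}.
\]
We truncate because the iterates are not projected and may become large with very small probability. If $U$ is deterministic and $\cE(U)<1$, then $\cE(U)=\|U-u^*\|_1^2$. In general, $\|U-u^*\|_1^2\le\cE(U)/\delta$ with probability at least $1-\delta$ whenever $\cE(U)<\delta$. The upper and lower bounds below use the same criterion.

\subsection{DRM-QMC with three sampling strategies}

\begin{algo}\label{alg}
Given initial weights $\theta_0$, a stepsize $\alpha$, an odd number $J$ and a number of steps $T$, repeat the following for $t=0,\dots,T-1$.
\begin{enumerate}
\item Generate $J$ mini-batches of at most $n$ points, with averages $Q_{t,1},\dots,Q_{t,J}$.
\item Taking the median in each coordinate, set
\[
\theta_{t+1}=\theta_t-\alpha\med_{1\le j\le J}\nabla_\theta\cL_{Q_{t,j}}(v(\cdot;\theta_t)).
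\]
\end{enumerate}
Write $u^{(t)}=v(\cdot;\theta_t)$. The output is $u^{(T)}$, and at most $N=nJT$ points are used.
\end{algo}

The mini-batches are generated in one of three ways.
\begin{enumerate}
\item[(S)] \emph{Sobol' points.} Here $J=1$, $n$ is a power of $2$, and the mini-batches are the consecutive blocks of $n$ points of a Sobol' sequence. This is Algorithm~1 of~\cite{FW} with a constant stepsize, as analyzed there.
\item[(R)] \emph{Scrambled Sobol' points.} As in (S), but each block receives an independent nested uniform scrambling~\cite{Owen}.
\item[(M)] \emph{Median of lattices.} All mini-batches are independent. For each one, draw $p$ uniformly from the primes in $(n/2,n]$. Then draw $z$ and $\xi$ independently and uniformly from $\{0,\dots,p-1\}^d$ and $\Omega$. The points are $\varphi(\{iz/p+\xi\})$, $0\le i<p$. Braces denote fractional parts, and $\varphi(s)=1-|2s-1|$ acts on each coordinate.
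\end{enumerate}

For (S) and (R) we rely on the following known bounds.

\begin{proposition}\label{prop:known}
Let $y\in H^1_{\rm mix}$ and $n\ge2$. Every rule $Q$ in (S) satisfies
\begin{equation}\label{eq:KH}
|(Q-I)y|\le C_d\,n^{-1}(\log n)^{d-1}\|y\|_{(1)} .
\end{equation}
Every rule $Q$ in (R) satisfies
\begin{equation}\label{eq:Owen}
\E|(Q-I)y|^2\le C_d\min\big\{n^{-1}\|y\|_0^2,\ n^{-3}(\log n)^{d-1}\|y\|_{(1)}^2\big\}.
\end{equation}
\end{proposition}

All blocks are nets whose quality parameter is bounded in terms of $d$. So \eqref{eq:KH} is the Koksma--Hlawka inequality combined with the discrepancy bound for nets~\cite[Chapters 2 and 4]{Nied}. For \eqref{eq:Owen}, see~\cite{Owen} and~\cite[Chapter 13]{DP}. The versions for smooth $y$ extend to $H^1_{\rm mix}$ by density.

\section{Error Analysis}\label{sec3}

We compare the training of the network with a gradient iteration on a space of cosine polynomials. Three errors must be controlled: the quadrature error in the gradient, the error of approximating $u^*$ and the cosines, and the error left by the iteration.

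Let $\Lambda\subset\mathbb N_0^d$ be finite with $0\in\Lambda$, and let $S_\Lambda$ be the span of the $\phi_k$ with $k\in\Lambda$. Let $\Pi$ be the projection onto $S_\Lambda$, which is orthogonal in both $L^2$ and $H^1$. Put $u_\Lambda=\Pi u^*$. By \eqref{eq:F} and $(1+\pi^{-2})^2<2$,
\begin{equation}\label{eq:trunc}
\|u^*-u_\Lambda\|_1^2\le2\sum_{k\notin\Lambda}\lambda_k^{-1}\hat F_k^2 .
\end{equation}
Define
\[
q=\max_{k\in\Lambda}2^{|k|_0},\qquad M=\sum_{k\in\Lambda}2^{|k|_0},\qquad \kappa=\sum_{k\in\Lambda}2^{|k|_0}\lambda_k^{-1},
\]
and $\|v\|_*=\sup_\Omega(v^2+|\nabla v|^2)^{1/2}$. For $w\in S_\Lambda$ and every $Q$, the definitions and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:star}
\sum_{k\in\Lambda}\phi_k(x)^2\le\kappa,\qquad \|w\|_*\le M^{1/2}\|w\|_1,\qquad |a_Q(v,\psi)|\le2\nu\|v\|_*\|\psi\|_* .
\end{equation}
Our main example is the hyperbolic cross $\Lambda_K=\{k:\rho_k\le K\}$ with $K\ge2$. On it $|k|_\infty\le K$ and $\lambda_k^{-1}\le\rho_k^{-2/d}\le K^{1-2/d}\rho_k^{-1}$. Since $\sum_{k\in\Lambda_K}\rho_k^{-1}\le(2+\log K)^d$, we get
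\begin{equation}\label{eq:cross}
q\le2^d,\qquad M\le C_dK(\log K)^d,\qquad \kappa\le C_dK^{1-2/d}(\log K)^d .
\end{equation}

\subsection{Generalization error}

For a fixed class $\mathcal F$, both generalization errors of~\cite{FW} are at most $\sup_{\mathcal F}|\cL_Q-\cL_I|$. Scrambling improves their bound by a short argument.

\begin{proposition}\label{prop:fixed}
Under Assumption~\ref{as}, for every class $\mathcal F$ and every rule $Q$ in (R),
\[
\E\sup_{v\in\mathcal F}|\cL_Q(v)-\cL_I(v)|\le C_{\mathcal F}\,n^{-3/2}(\log n)^{(d-1)/2}.
\]
\end{proposition}

\begin{proof}
Let $y(\cdot;\theta)$ be either $v$ or $\frac12|\nabla v|^2+\frac12Vv^2-gv$, where $v=v(\cdot;\theta)$. Each $\theta$-derivative of $y$ is bounded in $H^1_{\rm mix}$ uniformly on $\Theta$. The embedding $H^D(\Theta)\subset C(\Theta)$ and \eqref{eq:Owen} give
\[
\E\sup_\Theta|(Q-I)y|^2\le C\sum_{|\beta|_1\le D}\int_\Theta\E|(Q-I)\partial_\theta^\beta y|^2\,\mathrm d\theta\le C_{\mathcal F}\,n^{-3}(\log n)^{d-1}.
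\]
Finally, $|Q(v)^2-I(v)^2|\le2\|v\|_\infty|(Q-I)v|$.
\end{proof}

For the total error the trial space must grow with $n$, so we need explicit dependence on that space. For $w\in S_\Lambda$, define the exact and the sampled gradient by
\[
\cG(w)=\sum_{k\in\Lambda}\ell_I(w;\phi_k)\,\phi_k,\qquad
\cG_t(w)=\sum_{k\in\Lambda}\Big(\med_j\ell_{Q_{t,j}}(w;\phi_k)\Big)\phi_k .
\]
The quantity to be bounded is
\[
\cN(w)=\sup_t\big(\E\|\cG_t(w)-\cG(w)\|_1^2\big)^{1/2}.
\]
With $Y(w,\psi)=\nabla w\cdot\nabla\psi+(Vw-g)\psi$, we have
\begin{equation}\label{eq:diff}
\ell_Q(w;\psi)-\ell_I(w;\psi)=(Q-I)Y(w,\psi)+\chi\big[Q(\psi)\,(Q-I)w+I(w)\,(Q-I)\psi\big].
\end{equation}

\begin{lemma}\label{lem:SR}
Let Assumption~\ref{as} hold, let $\Lambda=\Lambda_K$ with $2\le K\le n$, and let $w\in S_\Lambda$. Then
\begin{align*}
\text{for (S),}\qquad \cN(w)&\le Cn^{-1}(\log n)^{d-1}K\big(1+K\|w-u_\Lambda\|_1\big),\\
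\text{for (R),}\qquad \cN(w)^2&\le Cn^{-3}(\log n)^{2d-1}K^3+Cn^{-1}(\log n)^dK\|w-u_\Lambda\|_1^2 .
\end{align*}
\end{lemma}

\begin{proof}
For $\psi\in S_\Lambda$ put
\[
\hn{\psi}^2=\|\psi\|_{(1)}^2+\sum_{i=1}^d\|\partial_i\psi\|_{(1)}^2=\sum_{k\in\Lambda}\lambda_k\rho_k^2\hat\psi_k^2\le K^2\|\psi\|_1^2 .
\]
Lemma~\ref{lem:reg} and \eqref{eq:F} give $\hn{u_\Lambda}\le C$, so $\hn{w}\le C+K\|w-u_\Lambda\|_1$. The product inequality gives $\|Y(w,\psi)\|_{(1)}\le C(1+\hn w)\hn\psi$.

For (S), \eqref{eq:KH} therefore bounds the absolute value of \eqref{eq:diff} by $Cn^{-1}(\log n)^{d-1}(1+\hn w)\hn\psi$. Since $J=1$, the norm $\|\cG_t(w)-\cG(w)\|_1$ is the supremum of \eqref{eq:diff} over $\psi\in S_\Lambda$ with $\|\psi\|_1=1$. This proves the first bound.

For (R), take $\psi=\phi_k$, so that $\|\psi\|_*\le2^{d/2}$ and $\hn\psi\le K$. Write $w=u_\Lambda+e$. The expression \eqref{eq:diff} is affine in $e$. By the second bound in \eqref{eq:Owen}, its value at $e=0$ has mean square at most $CK^2n^{-3}(\log n)^{d-1}$. Its linear part is
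\[
(Q-I)(\nabla e\cdot\nabla\phi_k+Ve\phi_k)+\chi\big[Q(\phi_k)(Q-I)e+I(e)(Q-I)\phi_k\big].
\]
By the first bound in \eqref{eq:Owen}, this has mean square at most $Cn^{-1}\|e\|_1^2$. Sum over $k\in\Lambda$ and use \eqref{eq:cross}.
\end{proof}

We turn to (M). Say that a lattice rule \emph{aliases} $h\in\mathbb Z^d\setminus\{0\}$ if $h\cdot z\equiv0\pmod p$. The identity $\cos(\pi j\varphi(s))=\cos(2\pi js)$, $j\in\mathbb Z$, shows that $y\circ\varphi$ has the Fourier series
\begin{equation}\label{eq:tent}
\sum_{h\in\mathbb Z^d}b_he^{2\pi\mathrm ih\cdot x},\qquad b_h=2^{-|k|_0/2}\hat y_k\quad\text{for }h\in[k].
\end{equation}
For $h\ne0$, the average of $e^{2\pi\mathrm ih\cdot x}$ over the shifted lattice is $e^{2\pi\mathrm ih\cdot\xi}$ if $h$ is aliased, and zero otherwise. The next lemma uses the prime counting argument of~\cite{KKNU}.

\begin{lemma}\label{lem:lattice}
There is an absolute constant $C$ such that, for $Z\ge n\ge4$ and continuous $y\in H^1(\Omega)$, every rule $Q$ in (M) satisfies
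\[
\E|(Q-I)y|^2\le Cn^{-1}\log Z\,\|y\|_0^2+Z^{-6}\|y\|_1^2 .
\]
\end{lemma}

\begin{proof}
By Parseval's identity in $\xi$, the left side equals $\sum_{h\ne0}b_h^2\,\mathbb P(h\text{ is aliased})$. Also $\sum b_h^2=\|y\|_0^2$ and $\sum|h|^2b_h^2\le\|y\|_1^2$. The terms with $|h|>Z^3$ thus contribute at most $Z^{-6}\|y\|_1^2$.

Let $0<|h|\le Z^3$ and choose $i$ with $h_i\ne0$. Given a prime $p\nmid h_i$, the aliasing probability is $1/p\le2/n$. At most $3\log Z/\log(n/2)$ primes above $n/2$ divide $h_i$. By the prime number theorem and Bertrand's postulate, $(n/2,n]$ contains at least $cn/\log n$ primes. So $h$ is aliased with probability at most $Cn^{-1}\log Z$.
\end{proof}

The following theorem is the key estimate. Unlike Lemma~\ref{lem:SR}, it involves the solution only through the part that $S_\Lambda$ does not resolve.

\begin{theorem}\label{thm:noise}
In (M), let $Z\ge\max\{n,4G^2\}$ and $J\ge11\log_2Z$. Suppose that
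\begin{equation}\label{eq:size}
2^{10}qM\le n,\qquad 4\max_{k\in\Lambda}|k|_\infty\le n .
\end{equation}
Then every $w\in S_\Lambda$ with $\|w\|_1\le Z$ satisfies
\[
\cN(w)^2\le C\,\frac{\kappa\log Z}{n}\big(\|w-u_\Lambda\|_1^2+\|F-\Pi F\|_0^2\big)+CZ^{-2},
\]
where $C$ depends only on $G$.
\end{theorem}

\begin{proof}
Fix $t$ and $k\in\Lambda$. Write $Q_j=Q_{t,j}$ and $E_j=\ell_{Q_j}(w;\phi_k)-\ell_I(w;\phi_k)$. Split the integrand as
\[
Y(w,\phi_k)=B_k+R\phi_k,\qquad B_k=\nabla w\cdot\nabla\phi_k+(\Pi F)\phi_k,\qquad R=V(w-u^*)+F-\Pi F .
\]

\emph{Good rules.} Let $[\Lambda]=\bigcup_{l\in\Lambda}[l]$ and $\Gamma_k=[\Lambda]+([k]\cup\{0\})$. This set is invariant under sign changes and has at most $2qM$ elements. The functions $B_k$, $w$ and $\phi_k$ are even in each variable and are linear combinations of the $e^{\pi\mathrm ih\cdot x}$ with $h\in\Gamma_k$. Hence they are combinations of those $e_l$ with $[l]\subseteq\Gamma_k$.

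Call $Q_j$ \emph{good} if it aliases no nonzero element of $\Gamma_k$, and \emph{bad} otherwise. By \eqref{eq:tent}, a good rule integrates $B_k$, $w$ and $\phi_k$ exactly. Then \eqref{eq:diff} reduces to
\[
E_j=(Q_j-I)(R\phi_k).
\]
Every $h\in\Gamma_k$ has $|h|_\infty\le n/2<p$. So each nonzero $h\in\Gamma_k$ is aliased with probability at most $2/n$, and a rule is bad with probability at most $4qM/n\le2^{-8}$.

\emph{The median.} More than $J/2$ indices satisfy $|E_j|\ge|\med_iE_i|$. If fewer than $J/4$ rules are bad, at least $J/4$ of these indices are good. In that case
\[
\big|\med_jE_j\big|^2\le\frac4J\sum_{j=1}^J|(Q_j-I)(R\phi_k)|^2 .
\]
By independence, the probability that at least $J/4$ rules are bad is at most $2^J(2^{-8})^{J/4}=2^{-J}\le Z^{-11}$. On that event we use \eqref{eq:star}, which gives $|E_j|\le2(Z\cdot Z^{3/2}+Z)Z^{1/2}\le Z^4$. Therefore
\[
\E\big|\med_jE_j\big|^2\le4\,\E|(Q_1-I)(R\phi_k)|^2+Z^{-3}.
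\]

\emph{Summation over $k$.} By \eqref{eq:G} and $\|F-\Pi F\|_1\le\|F\|_1\le C$, we have $\|R\|_1\le CZ$. Hence
\[
\|R\phi_k\|_1^2\le2\|\phi_k\|_*^2\|R\|_1^2\le CZ^3 .
\]
By \eqref{eq:star}, $\sum_{k\in\Lambda}\|R\phi_k\|_0^2\le\kappa\|R\|_0^2$. Since $|\Lambda|\le Z$, Lemma~\ref{lem:lattice} gives
\[
\cN(w)^2\le Cn^{-1}\kappa\log Z\,\|R\|_0^2+CZ^{-2}.
\]
Finally, \eqref{eq:trunc} yields $\|R\|_0\le\nu\|w-u_\Lambda\|_1+(1+\sqrt2\,\nu)\|F-\Pi F\|_0$.
\end{proof}

\subsection{Approximation error}

Outside $\Lambda_K$ we have $\rho_k>K$ and $\lambda_k>K^{2/d}$. So for $\Lambda=\Lambda_K$, \eqref{eq:trunc} gives
\begin{equation}\label{eq:approx}
\|F-\Pi F\|_0^2\le K^{-2r}\|F\|_{(r)}^2,\qquad \|u^*-u_\Lambda\|_1^2\le2K^{-2r-2/d}\|F\|_{(r)}^2 .
\end{equation}
It remains to realize the $\phi_k$ by swish units. In this subsection and the next, the accuracy is set by a number $Z$, and
\begin{equation}\label{eq:Z}
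T=\Big\lceil\frac{2\nu}{\mu}\log Z\Big\rceil,\qquad Z\ge\max\Big\{4G^2,\ M,\ T,\ \max_{k\in\Lambda}|k|_\infty\Big\},\qquad \delta=Z^{-12}.
\end{equation}

\begin{lemma}\label{lem:features}
Let $L\ge3$. There are a number $\varepsilon\in[Z^{-C},1]$ and $L-1$ hidden swish layers, with widths and absolute weights at most $(dZ)^C$, such that the last layer consists of units $H_k$, $k\in\Lambda$, with
\[
\|\varepsilon^{-1}H_k-\phi_k\|_*\le\delta/2 .
\]
The constant $C$ is absolute, and the construction depends only on $d$, $L$, $\Lambda$ and $Z$.
\end{lemma}

\begin{proof}
Let $\beta(s)=\sigma(s+1)-2\sigma(s)+\sigma(s-1)$. This function is even, because $\sigma(s)-s/2$ is even. Its integral is $\int\sigma''=1$, and $\beta$, $\beta'$, $\beta''$ are $O(e^{-|s|/2})$. Fix $\omega\in(0,1]$ so small that $\gamma=\int\beta(s)\cos(\omega s)\,\mathrm ds>0$. Then
\[
\cos(\omega s)=\gamma^{-1}\int_{\mathbb R}\beta(s-b)\cos(\omega b)\,\mathrm db .
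\]
Put $X=\pi dZ/\omega$. Replace the integral by the Riemann sum with spacing $\eta\in(0,1)$ over the nodes $|b|\le X+1/\eta$. The integrand and its $s$-derivative have total variation $O(1)$ in $b$. For $|s|\le X$, the omitted nodes contribute $O(e^{-1/(2\eta)})$. So the sum and its derivative have error $O(\eta)$ on $[-X,X]$. The sum uses $O(X\eta^{-1}+\eta^{-2})$ swish units.

Substitute $s=\pi h\cdot x/\omega$ for $h\in[k]$, and combine the sums as in \eqref{eq:ek}. This gives linear combinations $\tilde\phi_k$ of the units of one hidden layer with $\|\tilde\phi_k-\phi_k\|_*\le CZ^{1/2}\eta$.

Set $H_k=\sigma(2\varepsilon\tilde\phi_k)$. Since $\sigma(0)=0$, $\sigma'(0)=1/2$ and $\sigma''$ is bounded,
\[
\|\varepsilon^{-1}H_k-\tilde\phi_k\|_*\le C\varepsilon\|\tilde\phi_k\|_*^2\le C\varepsilon Z .
\]
Taking $\eta=\varepsilon=c\delta/Z$ with a small absolute $c$ proves the case $L=3$. For $L>3$, first pass $x$ through $L-3$ layers of width $2d$, using the identity $s=\sigma(s)-\sigma(-s)$.
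\end{proof}

\subsection{Training error}

\begin{remark}\label{rem:convex}
Let $L\ge2$. The loss is constant on the set of $\theta\in\Theta$ whose output layer is zero. That set contains line segments, so the loss is never strongly convex on $\Theta$. A Polyak--{\L}ojasiewicz inequality on $\Theta$ is not a useful substitute. Set all weights to zero except the output bias, and let that bias be the constant of least energy, which is admissible for large $B_\Theta$. Since $\sigma(0)=0$, this is a critical point. The inequality would then imply that no network in $\mathcal F$ beats a constant. Algorithm~\ref{alg} started at this point only produces constants, so some choice of initialization is unavoidable.
\end{remark}

We now define the network to be trained. Take the layers of Lemma~\ref{lem:features} and replace each $H_k$ by $m$ copies $H_{k,1},\dots,H_{k,m}$, each with its own incoming weights. The output is
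\begin{equation}\label{eq:net}
v(\cdot;\theta)=b+\sum_{k\in\Lambda}\sum_{i=1}^ma_{k,i}H_{k,i}.
\end{equation}
Initially $b=0$ and all $a_{k,i}=0$. Every weight in every layer is updated with the same stepsize $\alpha=(\nu m\varepsilon^2)^{-1}$. Along the iteration, put
\[
w_t=\sum_{k\in\Lambda}\Big(\varepsilon\sum_{i=1}^ma_{k,i}^{(t)}\Big)\phi_k\in S_\Lambda,\qquad
\tau=\inf\{t\le T:\|w_t\|_1>Z\},
\]
with $\inf\emptyset=\infty$.

\begin{lemma}\label{lem:coupling}
Assume \eqref{eq:Z}. There is an integer $m\le(dZ)^{C_L}$, depending only on $d$, $L$ and $Z$, such that for every choice of mini-batches
\begin{align}
\|\theta_t-\theta_0\|_\infty\le1,\qquad\|u^{(t)}-w_t\|_1&\le Z^{-1} &&\text{for }t\le\min\{\tau,T\},\label{eq:c1}\\
\|w_{t+1}-w_t+\nu^{-1}\cG_t(w_t)\|_1&\le Z^{-1} &&\text{for }t<\min\{\tau,T\}.\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
Let $\vartheta$ range over all weights other than the $a_{k,i}$. A unit $H_{k,i}$ depends only on its own incoming weights and on the earlier layers, whose sizes do not involve $m$. Also $|\sigma(s)|\le|s|$, and $\sigma'$ and $\sigma''$ are bounded. By the chain rule there is a number $P=(dZ)^{C_L}$, independent of $m$, such that
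\[
\sum_\vartheta\|\partial_\vartheta H_{k,i}\|_*\le P\qquad\text{whenever }\|\theta-\theta_0\|_\infty\le1 .
\]
Choose $m=\lceil2Z^{12}P^2\varepsilon^{-4}\delta^{-1}\rceil$. We prove by induction on $t\le\min\{\tau,T\}$ that
\begin{equation}\label{eq:ind}
|a_{k,i}^{(t)}|\le\frac{tZ^5}{m\varepsilon},\qquad |\vartheta^{(t)}-\vartheta^{(0)}|\le\frac{tZ^{11}P}{m\varepsilon^3}.
\end{equation}
This holds at $t=0$. Suppose it holds at $t$. Since $t\le Z$, we have $|a_{k,i}^{(t)}|\le1$, and each $\vartheta$ has moved by at most $\varepsilon\delta/(2P)$. Since also $|\Lambda|\le Z$, at step $t$ we have
\[
\|\varepsilon^{-1}H_{k,i}-\phi_k\|_*\le\delta,\qquad |b|\le\delta,\qquad \varepsilon\sum_{k,i}|a_{k,i}|\le Z^7 .
\]
It follows that $\|u^{(t)}-w_t\|_*\le Z^8\delta$, which gives \eqref{eq:c1}.

Now let $t<\min\{\tau,T\}$. By \eqref{eq:star}, $\|u^{(t)}\|_*\le Z^{3/2}+1\le Z^2$, and so
\[
|\ell_Q(u^{(t)};\psi)|\le Z^4\|\psi\|_*\qquad\text{for all }Q\text{ and }\psi .
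\]
The derivative of $\cL_Q$ with respect to a weight is $\ell_Q(u^{(t)};\psi)$, where $\psi$ is the derivative of $v$ with respect to that weight. For $a_{k,i}$ we have $\|\psi\|_*=\|H_{k,i}\|_*\le\varepsilon Z$. For every $\vartheta$ we have $\|\psi\|_*\le Z^7P/\varepsilon$. The medians obey the same bounds as the individual derivatives. As $\alpha\le(m\varepsilon^2)^{-1}$, this proves \eqref{eq:ind} at $t+1$.

Finally, the coefficient of $\phi_k$ in $w_{t+1}-w_t$ is
\[
-\frac1{\nu m}\sum_{i=1}^m\med_j\ell_{Q_{t,j}}(u^{(t)};\varepsilon^{-1}H_{k,i}).
\]
For every $Q$, \eqref{eq:star} gives
\[
|\ell_Q(u^{(t)};\varepsilon^{-1}H_{k,i})-\ell_Q(w_t;\phi_k)|\le Z^4\delta+Z\cdot Z^8\delta\cdot Z^{1/2}\le Z^{-2}.
\]
A median changes by at most the largest change in its arguments. Summing squares over $k\in\Lambda$ proves \eqref{eq:c2}.
\end{proof}

From now on $m$ is chosen as in this lemma. The network \eqref{eq:net} then has depth $L$, and its width and initial weights are at most $(dZ)^{C_L}$.

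\begin{theorem}\label{thm:train}
Assume \eqref{eq:Z}. Suppose that, for some $\zeta\ge0$,
\begin{equation}\label{eq:noise}
\cN(w)\le\frac\mu2\|w-u_\Lambda\|_1+\zeta\qquad\text{for all }w\in S_\Lambda\text{ with }\|w\|_1\le Z .
\end{equation}
Then Algorithm~\ref{alg}, applied to \eqref{eq:net}, satisfies
\[
\cE(u^{(T)})\le C\big(\|u^*-u_\Lambda\|_1^2+\zeta^2+Z^{-2}\big),
\]
where $C$ depends only on $G$. The same bound holds for the probability that some iterate leaves the cube $\|\theta-\theta_0\|_\infty\le1$.
\end{theorem}

\begin{proof}
By \eqref{eq:coercive}, $\cG(w)=\mathcal A(w-u_\Lambda)+\cG(u_\Lambda)$. Here $\mathcal A$ is self-adjoint on $S_\Lambda$ in the $H^1$ inner product, with spectrum in $[\mu,\nu]$, and $\|\cG(u_\Lambda)\|_1\le\nu\|u^*-u_\Lambda\|_1$. For $t<T$, on the event $\{\tau>t\}$, \eqref{eq:c2} therefore gives
\[
\|w_{t+1}-u_\Lambda\|_1\le\Big(1-\frac\mu\nu\Big)\|w_t-u_\Lambda\|_1+\|u^*-u_\Lambda\|_1+\frac1\nu\|\cG_t(w_t)-\cG(w_t)\|_1+\frac1Z .
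\]
Put
\[
x_t^2=\E\big[\|w_t-u_\Lambda\|_1^2\,\mathbf 1_{\{\tau\ge t\}}\big],\qquad \eta=\|u^*-u_\Lambda\|_1+\zeta+Z^{-1}.
\]
Both $w_t$ and $\{\tau>t\}$ are determined by the mini-batches before step $t$. The mini-batches of step $t$ are independent of these, or deterministic. So \eqref{eq:noise} applies conditionally, and Minkowski's inequality yields
\[
x_{t+1}\le\Big(1-\frac{\mu}{2\nu}\Big)x_t+\eta .
\]
Since $x_0=\|u_\Lambda\|_1\le G^2$, we get $x_t\le G^2e^{-\mu t/(2\nu)}+2\nu\eta/\mu$. The choice of $T$ then gives $x_T\le C\eta$.

On $\{\tau=t\}$ we have $\|w_t-u_\Lambda\|_1\ge Z-G^2\ge Z/2$. Hence
\[
\mathbb P(\tau<T)\le4Z^{-2}\sum_{t<T}x_t^2\le CZ^{-2}(1+T\eta^2)\le C\eta^2 .
\]
By \eqref{eq:c1}, all iterates stay in the cube on $\{\tau\ge T\}$, and
\[
\cE(u^{(T)})\le2x_T^2+2Z^{-2}+\mathbb P(\tau<T)\le C\eta^2 .\qedhere
\]
\end{proof}

\subsection{Comparison of the total errors}

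We first combine the estimates for (M) with a general index set.

\begin{theorem}\label{thm:oracle}
Let $A\ge1$ and $Z=n^A$. Take $T$ from \eqref{eq:Z}, and let $J$ be the least odd integer with $J\ge11\log_2Z$. There are positive constants $c$, $C$ and $n_0$, depending only on $G$ and $A$, with the following property. If $n\ge n_0$, \eqref{eq:size} holds and $\kappa\log n\le cn$, then strategy (M) applied to \eqref{eq:net} gives
\[
\cE(u^{(T)})\le C\sum_{k\notin\Lambda}\Big(\frac1{\lambda_k}+\frac{\kappa\log n}{n}\Big)\hat F_k^2+Cn^{-2A},\qquad N\le Cn(\log n)^2 .
\]
\end{theorem}

\begin{proof}
For large $n_0$, \eqref{eq:size} implies \eqref{eq:Z}. For small $c$, Theorem~\ref{thm:noise} gives \eqref{eq:noise} with
\[
\zeta^2=Cn^{-1}\kappa\log n\,\|F-\Pi F\|_0^2+CZ^{-2}.
\]
Apply Theorem~\ref{thm:train} and \eqref{eq:trunc}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
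Consider the Poisson or the static Schr\"odinger equation under Assumption~\ref{as}, and fix $L\ge3$. For each strategy and all sufficiently large $n$, there are a swish network of depth $L$, initial weights $\theta_0$, a constant stepsize and numbers $T,J=O(\log n)$ for which the bounds below hold with $N=nJT$. The width and $\|\theta_0\|_\infty$ are at most $n^C$. These choices depend on $V$ and $g$ only through $\mu$ and $\nu$.
\begin{enumerate}
\item[(i)] For Sobol' points,
\[
\|u^{(T)}-u^*\|_1^2\le C\big(N^{-1}(\log N)^d\big)^{\frac{2d+2}{2d+1}} .
\]
\item[(ii)] For scrambled Sobol' points,
\[
\cE(u^{(T)})\le C\big(N^{-1}(\log N)^d\big)^{\frac{6d+6}{5d+2}} .
\]
\item[(iii)] For the median of lattices,
\[
\cE(u^{(T)})\le C\big(N^{-1}(\log N)^{d+3}\big)^{2+\frac2d}.
\]
More generally, if $\|\Delta u^*\|_{(r)}<\infty$ for a given $r\ge1$, the exponent is $2r+2/d$. The choices then depend also on $r$, and $C$ depends also on $r$ and $\|\Delta u^*\|_{(r)}$.
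\end{enumerate}
\end{theorem}

\begin{proof}
Use the network \eqref{eq:net} with $\Lambda=\Lambda_K$. By Lemma~\ref{lem:reg} and \eqref{eq:approx},
\[
\|u^*-u_\Lambda\|_1^2\le CK^{-2-2/d}.
\]
In (i) and (ii) we take $Z=n$, so $N\le Cn\log n$. In both cases $K\le n^{3/5}$. Hence \eqref{eq:Z} holds for large $n$ by \eqref{eq:cross}, and $Z^{-2}\le K^{-2-2/d}$.

(i) Put $D_n=n^{-1}(\log n)^{d-1}$ and $K=D_n^{-d/(2d+1)}$. Then $D_nK^2\to0$. For large $n$, Lemma~\ref{lem:SR} gives \eqref{eq:noise} with $\zeta^2=CD_n^2K^2=CK^{-2-2/d}$. Theorem~\ref{thm:train} yields
\[
\cE(u^{(T)})\le CD_n^{(2d+2)/(2d+1)} .
\]
The output is deterministic and this bound is eventually below $1$, so the truncation can be dropped. Finally, $D_n\le CN^{-1}(\log N)^d$.

(ii) Define $K$ by $K^{5+2/d}=n^3(\log n)^{1-2d}$. Then $n^{-1}(\log n)^dK\to0$. For large $n$, Lemma~\ref{lem:SR} gives \eqref{eq:noise} with $\zeta^2=CK^{-2-2/d}$. Hence
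\[
\cE(u^{(T)})\le CK^{-2-2/d}\le C\big(N^{-3}(\log N)^{2d+2}\big)^{\frac{2d+2}{5d+2}} .
\]
The claim follows because $2d+2\le3d$.

(iii) Take $K=n(\log n)^{-d-1}$ and $A=r+1$. By \eqref{eq:cross},
\[
qM\le Cn/\log n,\qquad n^{-1}\kappa\log n\le CK^{-2/d}.
\]
So Theorem~\ref{thm:oracle} applies for large $n$. Since $\lambda_k^{-1}\le K^{-2/d}$ outside $\Lambda_K$, \eqref{eq:approx} gives
\[
\cE(u^{(T)})\le CK^{-2r-2/d}\big(1+\|F\|_{(r)}^2\big).
\]
It remains to note that $K^{-1}\le CN^{-1}(\log N)^{d+3}$. The case $r=1$ always applies, by Lemma~\ref{lem:reg}.
\end{proof}

For constant $V$ we have $|\hat F_k|\le|\hat g_k|$, so conditions on the coefficients of $F$ can be checked on $g$. Since the constants of Theorem~\ref{thm:oracle} do not involve $d$, it also covers problems whose variables have decreasing importance.

\begin{corollary}\label{cor:weighted}
Let $0<\gamma_i\le1$ with $\sum_{i\ge1}\gamma_i<\infty$, and put $\varrho_k=\prod_{i:k_i\ne0}k_i/\gamma_i$. Assume \eqref{eq:G} and $\sum_k\varrho_k^{2r}\hat F_k^2\le G$ for some $r\ge1$. For every $\epsilon\in(0,1/3)$ and $n\ge n_0$, strategy (M) on a network of depth $L\ge3$ and width at most $(dn)^C$ gives
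\[
\cE(u^{(T)})\le Cn^{-2r(1-3\epsilon)},\qquad N\le Cn(\log n)^2 .
\]
The constants $C$ and $n_0$ depend only on $G$, $r$, $L$, $\epsilon$ and $(\gamma_i)$, and not on $d$.
\end{corollary}

\begin{proof}
Take $\Lambda=\{k:\varrho_k\le K\}$ with $K=n^{1-3\epsilon}$. On this set $|k|_\infty\le K$ and $K/\varrho_k\ge1$, so
\[
M\le K^{1+\epsilon}\prod_{i\ge1}\Big(1+2\gamma_i^{1+\epsilon}\sum_{j\ge1}j^{-1-\epsilon}\Big),\qquad
q\le K^\epsilon\prod_{i\ge1}\max\{1,2\gamma_i^\epsilon\}.
\]
Both products are finite. Thus $\kappa\le qM\le Cn^{1-\epsilon}$, and Theorem~\ref{thm:oracle} with $A=r$ bounds the error by $CK^{-2r}$.
\end{proof}

Next we show that the exponent in Theorem~\ref{thm:main}(iii) cannot be improved. The proof is Bakhvalov's classical argument with random signs; see~\cite{Novak}.

\begin{theorem}\label{thm:lower}
Let $r\ge1$. Consider the Poisson equation, or the static Schr\"odinger equation with a fixed and known $V\in C^d(\Omega)$. Let $\mathcal K_r$ be the set of admissible $g$ with $\|g\|_{C^d}\le1$ and $\|\Delta u^*\|_{(r)}\le1$. There is $c>0$ such that every adaptive randomized algorithm that evaluates $g$ at no more than $N\ge1$ points and returns $U\in H^1(\Omega)$ satisfies
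\[
\sup_{g\in\mathcal K_r}\cE(U)\ge cN^{-2r-2/d}.
\]
\end{theorem}

\begin{proof}
Let $h=\lceil(2N)^{1/d}\rceil^{-1}$, and divide $\Omega$ into $h^{-d}\ge2N$ cubes $x_j+[0,h]^d$. Fix a nonzero $\Psi\in C_c^\infty((0,1)^d)$. For a vector $s$ of signs, define
\[
u_s(x)=c_0h^{rd+2}\sum_js_j\Psi\Big(\frac{x-x_j}h\Big),\qquad g_s=-\Delta u_s+Vu_s .
\]
We choose $\Psi$ with integral zero. Then $u_s$ is the solution for $g_s$ in both problems, and $I(g_s)=0$ in the Poisson case.

The supports are disjoint and $r\ge1$, so $\|g_s\|_{C^d}\le Cc_0$. For $F=\Delta u_s$ and each integer $i\ge0$,
\[
\sum_k\lambda_k^{2i}\hat F_k^2=\|(1-\Delta)^iF\|_0^2\le C_ic_0^2h^{2rd-4i}.
\]
H\"older's inequality between $i=0$ and an integer $i\ge rd/2$ gives
\[
\|F\|_{(r)}^2\le\sum_k\lambda_k^{rd}\hat F_k^2\le Cc_0^2 .
\]
So all $g_s$ lie in $\mathcal K_r$ for a small $c_0$ independent of $N$.

Fix the random seed of the algorithm. On input $g_s$, at least half of the open cubes contain no evaluation point. Let $s'$ be obtained from $s$ by reversing the signs on all those cubes. The runs on $g_s$ and $g_{s'}$ coincide, so $s\mapsto s'$ is an involution that preserves the output. Moreover,
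\[
\|u_s-u_{s'}\|_1^2\ge2c_0^2\|\nabla\Psi\|_0^2\,h^{2rd+2}.
\]
By the triangle inequality, the squared error is at least $ch^{2rd+2}$ for at least half of all sign vectors. We may take $c\le1$, so the truncation does not affect this bound. Averaging over $s$ and over the seed completes the proof.
\end{proof}

The constant in Theorem~\ref{thm:main}(iii) is uniform over $\mathcal K_r$, so the two bounds match up to a power of $\log N$. The slower minimax rate of~\cite{LCLYB}, quoted in~\cite{FW}, concerns noisy observations of $g$ and does not apply to exact values. Table~\ref{tab} compares the results for $C^d$ data.

\begin{table}[ht]
\centering
\caption{Bounds for $C^d$ data, with logarithmic factors omitted. The total error is in the squared $H^1$ norm, $n$ is the mini-batch size, and $N$ counts all points.}\label{tab}
\medskip
\begin{tabular}{|l|c|l|}
\hline
Method & Strong convexity & Bound\\ \hline
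Sobol' points~\cite{FW} & assumed & approximation error $+\;C_{\mathcal F}n^{-1}$\\
QMC points~\cite{Chen} & assumed & $C_{\mathcal F}n^{-2}$, training error only\\ \hline
Sobol' points (S) & not assumed & $N^{-(2d+2)/(2d+1)}$, total error\\
Scrambled points (R) & not assumed & $N^{-(6d+6)/(5d+2)}$, total error\\
Median of lattices (M) & not assumed & $N^{-2-2/d}$, total error\\ \hline
Any algorithm & -- & at least $cN^{-2-2/d}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec4}

We have bounded the generalization, approximation and training errors of DRM-QMC together, without assuming convexity of the loss in the weights. With Sobol' points the total error already decays faster than the sampling term in \eqref{eq:FW}. With a median of lattice gradients it decays at the best rate that point evaluations allow, up to logarithmic factors.

The results concern the number of sample points and do not claim optimal arithmetic cost. The width is a polynomial of high degree in $n$. The initialization is designed so that the hidden weights move very little and the training follows a spectral Galerkin iteration. Nothing is proved here about the training of small networks or about standard random initializations, and we report no numerical experiments. It remains open whether the exponents for (S) and (R) are sharp, and whether the logarithmic factor for (M) can be removed.

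\begin{thebibliography}{99}\small

\bibitem{BWM} A.~Buchholz, F.~Wenzel and S.~Mandt, \emph{Quasi-Monte Carlo variational inference}, ICML 2018, arXiv:1807.01604.

\bibitem{Chen} J.~Chen, R.~Du, P.~Li and L.~Lyu, \emph{Quasi-Monte Carlo sampling for machine-learning partial differential equations}, arXiv:1911.01612.

\bibitem{COB} L.~Chizat, E.~Oyallon and F.~Bach, \emph{On lazy training in differentiable programming}, NeurIPS 2019.

\bibitem{DNP} J.~Dick, D.~Nuyens and F.~Pillichshammer, \emph{Lattice rules for nonperiodic smooth integrands}, Numer. Math. 126 (2014), 259--291.

\bibitem{DP} J.~Dick and F.~Pillichshammer, \emph{Digital Nets and Sequences}, Cambridge University Press, 2010.

\bibitem{EYu} W.~E and B.~Yu, \emph{The Deep Ritz method: a deep learning-based numerical algorithm for solving variational problems}, Commun. Math. Stat. 6 (2018), 1--12.

\bibitem{FW} F.~Fu and X.~Wang, \emph{Convergence analysis of a quasi-Monte Carlo-based deep learning algorithm for solving partial differential equations}, arXiv:2210.16196.

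\bibitem{GL} T.~Goda and P.~L'Ecuyer, \emph{Construction-free median quasi-Monte Carlo rules for function spaces with unspecified smoothness and general weights}, SIAM J. Sci. Comput. 44 (2022).

\bibitem{Heinrich} S.~Heinrich, \emph{Randomized approximation of Sobolev embeddings, III}, J. Complexity 25 (2009).

\bibitem{Jiao} Y.~Jiao, R.~Li, P.~Wu, J.~Z.~Yang and P.~Zhang, \emph{DRM revisited: a complete error analysis}, arXiv:2407.09032.

\bibitem{Krieg} D.~Krieg, \emph{Optimal Monte Carlo methods for $L^2$-approximation}, Constr. Approx. 49 (2019), 385--403.

\bibitem{KKNU} P.~Kritzer, F.~Y.~Kuo, D.~Nuyens and M.~Ullrich, \emph{Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension}, J. Approx. Theory 240 (2019), 96--113.

\bibitem{Longo} M.~Longo, S.~Mishra, T.~K.~Rusch and Ch.~Schwab, \emph{Higher-order quasi-Monte Carlo training of deep neural networks}, arXiv:2009.02713.

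\bibitem{LLW} J.~Lu, Y.~Lu and M.~Wang, \emph{A priori generalization analysis of the Deep Ritz Method for solving high dimensional elliptic equations}, arXiv:2101.01708.

\bibitem{LCLYB} Y.~Lu, H.~Chen, J.~Lu, L.~Ying and J.~Blanchet, \emph{Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality}, arXiv:2110.06897.

\bibitem{LMD} Y.~Lu, S.~Y.~Meng and C.~De~Sa, \emph{A general analysis of example-selection for stochastic gradient descent}, ICLR 2022.

\bibitem{Nied} H.~Niederreiter, \emph{Random Number Generation and Quasi-Monte Carlo Methods}, SIAM, 1992.

\bibitem{Novak} E.~Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Mathematics 1349, Springer, 1988.

\bibitem{Owen} A.~B.~Owen, \emph{Scrambling Sobol' and Niederreiter--Xing points}, J. Complexity 14 (1998), 466--489.

\bibitem{PKG} Z.~Pan, P.~Kritzer and T.~Goda, \emph{$L_2$-approximation using median lattice algorithms}, arXiv:2501.15331.

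\bibitem{TP} J.~M.~Taylor and D.~Pardo, \emph{Stochastic quadrature rules for solving PDEs using neural networks}, arXiv:2504.11976.

\bibitem{XFW} J.~Xiao, F.~Fu and X.~Wang, \emph{Deep learning based on randomized quasi-Monte Carlo method for solving linear Kolmogorov partial differential equation}, arXiv:2310.18100.

\bibitem{XLH} X.~Xu, Y.~Li and Z.~Huang, \emph{Refined generalization analysis of the Deep Ritz Method and physics-informed neural networks}, ICML 2025, arXiv:2401.12526.

\end{thebibliography}
\end{document}
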